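# A contraction proof of local convergence for the restarted Inverse Two-Columns Updating Method with uniformly nonsingular updates

Claude

*Autonomous unpublished manuscript*

## Resumo

Damos uma demonstração curta da convergência local linear do método ITCUM com recomeços periódicos próximos da inversa da Jacobiana em uma solução não singular. Supomos que os determinantes normalizados das atualizações ficam afastados de zero. Essa hipótese é usada implicitamente na demonstração original, e mostramos que sem ela o teorema é falso.

## Abstract

We give a short proof of the theorem of Lopes, Ferreira-Mendonça and Pérez on the local linear convergence of the Inverse Two-Columns Updating Method (ITCUM), restarted periodically near the inverse Jacobian at a nonsingular solution. The proof follows a single quantity, the worst relative error in the secant equation over a ball, which an update multiplies by at most a fixed factor. It needs only a continuous Jacobian. We assume that the normalized determinants of the updates stay away from zero. The original proof uses this assumption, although the original statement omits it, and we show by a two-dimensional example that the statement is false without it.

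**Key words:** Quasi-Newton methods, column updating, local convergence, contractions.

## 1 Introduction

Let $F$ be a continuously differentiable map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, with Jacobian $J$. Inverse quasi-Newton methods look for a solution $x^*$ of $F(x)=0$ through the iteration

$$x^{k+1}=x^k-H_kF(x^k), \tag{1}$$

in which $H_k$ replaces the matrix $J(x^k)^{-1}$ of Newton's method. With $s^k=x^{k+1}-x^k$ and $y^k=F(x^{k+1})-F(x^k)$, the secant equation is $H_{k+1}y^k=s^k$.

The Inverse Column Updating Method (ICUM) of Martínez and Zambaldi [8] enforces this equation by altering one column:

$$H_{k+1}=H_k+\frac{(s^k-H_ky^k)\,\mathbf e_j^T}{y^k_j},\qquad |y^k_j|=\|y^k\|_\infty. \tag{2}$$

Its local convergence with restarts is studied in [7]. Lopes, Ferreira-Mendonça and Pérez [6] proposed ITCUM, which alters two columns and also enforces the preceding secant equation. Their main result, Theorem 2.1 of [6], says that restarted ITCUM converges locally with any prescribed linear rate $r\in(0,1)$.

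That statement needs a correction. It asks only that a $2\times2$ determinant $\sigma^k$ be nonzero. Its proof, however, introduces a ratio $R$ with this determinant in the denominator, and then chooses the convergence neighborhoods as if $R$ did not depend on the iterates [6, (24)–(26)]. A uniform bound on the ratio is therefore a tacit hypothesis. We prove all the conclusions of the theorem under this bound, whatever its value, and we show that the theorem is false if the bound is omitted. The danger of nearly dependent steps in multipoint secant methods is classical [5], [9]. Our example confirms that accurate restarts do not remove it.

The proof in [6], adapted from Zambaldi's thesis [10], is a bounded deterioration argument in the tradition of [2]. It estimates $H_k-J(x^*)^{-1}$ entry by entry, separates the inherited error from new Taylor remainders, and controls both by a recursively defined family of bounds. Recent work on related multisecant methods makes the same separation in matrix form; see [3, Lemmas 3.5–3.7], which builds on [1]. A later paper on updates of $q$ columns [4] was not available to us, and we make no comparison with it.

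We keep from these works the idea that only boundedly many updates separate two restarts, but we follow a different quantity. We measure how well $H_k$ satisfies the secant equation for *every* pair of points in a ball. The correction $H_{k+1}-H_k$ is built from two of these secant errors, so this quantity controls its own growth, with no remainder term. The Jacobian plays no part in the analysis of an update. Each map $x\mapsto x-H_kF(x)$ is then a contraction, as in the classical analysis of the chord method [9].

**Section 2** recalls the method and **Section 3** contains the whole convergence proof. **Section 4** gives the counterexample and a safeguard that makes the hypothesis on $\sigma^k$ unnecessary.

## 2 Description of the method

Fix an integer $m\ge1$. We call $k$ a *restart index* if $k=0$ or $k\equiv1\pmod m$. At such an index, $H_k$ is supplied to the method as an approximation of $J(x^*)^{-1}$.

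If $k+1$ is not a restart index, then $k\geq 1$, and $H_{k+1}$ is computed as follows. Choose two distinct indices $i_1,i_2$ by any rule, and put

$$\alpha^k=y^k_{i_1},\quad \beta^k=y^k_{i_2},\quad \gamma^k=y^{k-1}_{i_1},\quad \delta^k=y^{k-1}_{i_2},\quad \sigma^k=\alpha^k\delta^k-\gamma^k\beta^k,$$

$$v_1^k=s^k-H_ky^k,\qquad v_2^k=s^{k-1}-H_ky^{k-1}.$$

For $\sigma^k\ne0$, the ITCUM update [6, (16)] is

$$H_{k+1}=H_k+\frac{\delta^kv_1^k-\beta^kv_2^k}{\sigma^k}\,\mathbf e_{i_1}^T+\frac{\alpha^kv_2^k-\gamma^kv_1^k}{\sigma^k}\,\mathbf e_{i_2}^T. \tag{3}$$

Substitution shows that $H_{k+1}y^k=s^k$ and $H_{k+1}y^{k-1}=s^{k-1}$.

The uniform bound mentioned in the introduction is

$$\sigma^k\neq0\qquad\text{and}\qquad\frac{2\,\|y^k\|_\infty\|y^{k-1}\|_\infty}{|\sigma^k|}\le R, \tag{4}$$

where $R\ge1$ is a constant. The quotient is the one denoted by $R$ in [6, (35)–(36)], with the index shifted by one.

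## 3 The convergence

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Throughout this section, $\Omega\subset\mathbb R^n$ is open, $F:\Omega\to\mathbb R^n$ is of class $C^1$, $F(x^*)=0$, and $J(x^*)$ is nonsingular. Put $H_*=J(x^*)^{-1}$ and $M=\|H_*\|$.

We say that a matrix $H$ is *$\mu$-accurate* on a set $B\subset\Omega$ if

$$\|u-v-H[F(u)-F(v)]\|\le\mu\,\|F(u)-F(v)\|_\infty\qquad\text{for all }u,v\in B.$$

**Lemma 3.1** *Suppose that $H_k$ is $\mu$-accurate on $B$, that $x^{k-1},x^k,x^{k+1}\in B$, and that (4) holds. Then the matrix $H_{k+1}$ in (3) is $(1+2R)\mu$-accurate on $B$.*

**Proof:** Accuracy at consecutive iterates gives $\|v_1^k\|\le\mu\|y^k\|_\infty$ and $\|v_2^k\|\le\mu\|y^{k-1}\|_\infty$. By (3), for every vector $z$,

$$(H_{k+1}-H_k)z=\frac{\delta^kz_{i_1}-\gamma^kz_{i_2}}{\sigma^k}\,v_1^k+\frac{\alpha^kz_{i_2}-\beta^kz_{i_1}}{\sigma^k}\,v_2^k.$$

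The two numerators are at most $2\|y^{k-1}\|_\infty\|z\|_\infty$ and $2\|y^k\|_\infty\|z\|_\infty$ in absolute value. By (4), each of the two terms has norm at most $R\mu\|z\|_\infty$. Take $z=F(u)-F(v)$ and use the triangle inequality. ∎

**Theorem 3.1** *Given $r\in(0,1)$, $m\ge1$ and $R\ge1$, there are $\varepsilon,\eta>0$ with the following property. Suppose that $\|x^0-x^*\|\le\varepsilon$, that $\|H_k-H_*\|\le\eta$ at every restart index, and that (4) holds whenever an update is due. Then the ITCUM sequences are well defined, every $H_k$ is nonsingular, and*

$$\|x^{k+1}-x^*\|\le r\,\|x^k-x^*\|,\qquad k=0,1,\dots \tag{5}$$

*In particular, $x^k\to x^*$.*

**Proof:** Put

$$\tau=\frac{r}{2\|J(x^*)\|\,(1+2R)^{m-1}},\qquad \eta=\frac{\tau}{2\sqrt n}.$$

By continuity of $J$, there is a closed ball $B\subset\Omega$, with center $x^*$ and radius $\varepsilon>0$, on which $\|I-H_*J(x)\|\le\eta/(M+\eta)$.

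*Restarts.* For $u,v\in B$, write $s=u-v$ and $y=F(u)-F(v)$. The mean value inequality gives

$$(M+\eta)\,\|s-H_*y\|\le\eta\|s\|\le\eta\,\|s-H_*y\|+\eta M\|y\|. \tag{6}$$

Hence $\|s-H_*y\|\le\eta\|y\|$. At a restart index it follows that $\|s-H_ky\|\le2\eta\|y\|\le\tau\|y\|_\infty$, so every restart matrix is $\tau$-accurate on $B$. The first inequality in (6) also gives $\|H_*y\|\le2\|s\|$, and therefore

$$\|y\|_\infty\le2\|J(x^*)\|\,\|s\|. \tag{7}$$

*Induction.* Let $q_k\le m-1$ be the distance from $k$ to the latest restart index not exceeding $k$. We claim that $x^0,\dots,x^k\in B$ and that $H_k$ is $(1+2R)^{q_k}\tau$-accurate on $B$. This holds for $k=0$.

Assume the claim for $k$, and let $T_k(x)=x-H_kF(x)$. By (7),

$$\|T_k(u)-T_k(v)\|\le(1+2R)^{m-1}\tau\,\|F(u)-F(v)\|_\infty\le r\,\|u-v\|,\qquad u,v\in B. \tag{8}$$

Taking $u=x^k$ and $v=x^*$ gives (5), so $x^{k+1}\in B$. If $k+1$ is a restart index, $H_{k+1}$ is $\tau$-accurate. Otherwise $q_{k+1}=q_k+1$ and Lemma 3.1 applies. In both cases the claim holds for $k+1$.

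Finally, (8) implies $\|I-H_kJ(x^*)\|=\|T_k'(x^*)\|\le r<1$, so $H_k$ is nonsingular. ∎

The Hölder condition $\|J(x)-J(x^*)\|\le L\|x-x^*\|^p$ assumed in [6] was not needed. When it holds, any $\varepsilon$ with $B\subset\Omega$ and $ML\varepsilon^p\le\eta/(M+\eta)$ will do. The assumption $F(x^k)\ne0$ of [6] only excludes finite termination. If the method is stopped at an exact solution, the proof applies up to that point.

## 4 The restriction on $\sigma^k$ and the implementation of ITCUM

We first show that (4) cannot be weakened to $\sigma^k\ne0$ for any $m\ge2$. (For $m=1$ there are no updates.) This example is not needed for the proof above. Take

$$F(x)=(x_1+x_1^2,\;x_2+x_2^2)^T,\qquad\Omega=\mathbb R^2,\qquad x^*=0. \tag{9}$$

Here $J(x^*)=I$ and $J$ is Lipschitz, so the standing assumptions of [6] hold.

**Proposition 4.1** *Let $F$ be given by (9), and let $m\ge2$. For all $\varepsilon,\eta,N>0$ there is an infinite run of ITCUM such that*

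- *$\|x^0\|\le\varepsilon$, and $\|H_k-I\|\le\eta$ at every restart index;*
- *$F(x^k)\ne0$ for all $k\ge0$, and $\sigma^k\ne0$ for all $k\ge1$;*
- *$\|x^3\|>N$.*

*For $N\ge\varepsilon$, this run violates (5) for every $r\in(0,1)$.*

**Proof:** For a triple $w=(u^0,u^1,u^2)\in(\mathbb R^2)^3$, define

$$S=[\,u^1-u^0,\;u^2-u^1\,],\qquad Y=[\,F(u^1)-F(u^0),\;F(u^2)-F(u^1)\,],\qquad D(w)=\det Y.$$

The polynomial $D$ is not identically zero, since $D(0,\mathbf e_1,\mathbf e_2)=4$. Put $w^k=(x^{k-2},x^{k-1},x^k)$. As $\{i_1,i_2\}=\{1,2\}$, we have $\sigma^{k-1}=\pm D(w^k)$. If $k$ is not a restart index, the two secant equations force $H_k=SY^{-1}$. Then $x^{k+1}=\varphi(w^k)$, where

$$\varphi(w)=u^2-\frac{S\,\operatorname{adj}(Y)\,F(u^2)}{D(w)}=u^0-SY^{-1}F(u^0). \tag{10}$$

In particular, $x^3=\varphi(w^2)$.

A restart at a point $u$ can lead to any point $u'$ with

$$\|u'-u+F(u)\|<\eta\,\|F(u)\|. \tag{11}$$

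Indeed, $H=I-(u'-u+F(u))F(u)^T/\|F(u)\|^2$ satisfies $u-HF(u)=u'$ and $\|H-I\|<\eta$. Let $W$ be the open set of triples such that $\|u^0\|<\varepsilon$ and both $(u^0,u^1)$ and $(u^1,u^2)$ satisfy (11). Since $0$ and $1$ are restart indices, every element of $W$ can occur as $w^2$.

*A large third iterate.* For $c\geq0$, the set $C_c=\{x:F_1(x)+F_2(x)=c\}$ is a circle with center $(-\frac12,-\frac12)$, and $C_0$ passes through the origin. For small $t>0$, choose $u^j\in C_0$ with $\|u^j\|=t^{j+1}$, $j=0,1,2$. Since $\|F(x)-x\|\le\|x\|^2$, for $j=0,1$ we have

$$\|u^{j+1}-u^j+F(u^j)\|\le2t\|u^j\|,\qquad\|F(u^j)\|\ge(1-t)\|u^j\|.$$

So this triple is in $W$ when $t$ is small. Move its points slightly onto a circle $C_c$ with $c>0$. We obtain a triple $\bar w\in W$ of distinct points in the disc $\|x\|<\frac12$, where $F$ is injective.

At $\bar w$ the matrix $S$ is nonsingular, because three distinct points of a circle are not collinear. The columns of $Y$ are nonzero and lie on the line $z_1+z_2=0$, while $F(u^2)$ does not lie on it. Thus $D(\bar w)=0$ and $\operatorname{adj}(Y)F(u^2)\ne0$. By (10), $\|\varphi(w)\|\to\infty$ as $w\to\bar w$ within the dense set $\{D\ne0\}$. Hence the open set

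$$U=\{w\in W:\ D(w)\ne0,\ \|\varphi(w)\|>N\}$$

is nonempty.

*Continuing the run.* Consider the rational map $\Phi(w)=(u^1,u^2,\varphi(w))$. At $(0,\mathbf e_1,\mathbf e_2)$ we have $F(u^0)=0$ and $SY^{-1}=I/2$, so the last expression in (10) gives $\partial\varphi/\partial u^0=I/2$. The Jacobian determinant of $\Phi$ is therefore not identically zero. Consequently $\Phi$ is a local diffeomorphism outside a null set, and preimages of null sets under $\Phi$ are null.

Draw $w^2$ from a probability density on $U$. At each later restart, draw $x^{k+1}$ uniformly from the disc (11) with $u=x^k$. Suppose that $w^k$ has a density. Then $D(w^k)\ne0$ and $F(x^k)\ne0$ almost surely, so the next step is defined. Moreover, $w^{k+1}$ has a density: either $w^{k+1}=\Phi(w^k)$, or $x^{k+1}$ has a conditional density given $(x^{k-1},x^k)$. By induction, almost every run has $\sigma^{k-1}\ne0$ and $F(x^k)\ne0$ for all $k\ge2$. Finally, $F(x^0)$ and $F(x^1)$ are nonzero by (11). ∎

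Condition (4) can be tested in $O(n)$ operations, so an implementation need not take it on trust.

**Corollary 4.1** *Let $F$ and $x^*$ be as in Section 3, and fix $r\in(0,1)$, $m\ge1$ and $R\ge1$. Modify ITCUM as follows: when an update is due and (4) fails, use (2) if $y^k\ne0$, and put $H_{k+1}=H_k$ otherwise. Let $\varepsilon,\eta$ be the numbers chosen in the proof of Theorem 3.1. If $\|x^0-x^*\|\le\varepsilon$ and $\|H_k-H_*\|\le\eta$ at every restart index, then the conclusions of that theorem hold for the modified method, with no assumption on $\sigma^k$.*

**Proof:** If $H_k$ is $\mu$-accurate on $B$ and $x^k,x^{k+1}\in B$, the update (2) satisfies

$$\|(H_{k+1}-H_k)z\|=\frac{|z_j|\,\|s^k-H_ky^k\|}{\|y^k\|_\infty}\le\mu\|z\|_\infty.$$

Both replacement steps thus give a $2\mu$-accurate matrix. Since $2\le1+2R$, the induction in Theorem 3.1 is unchanged. ∎

## References

[1] Brezinski, C.; Cipolla, S.; Redivo-Zaglia, M.; Saad, Y. (2020). Shanks and Anderson-type acceleration techniques for systems of nonlinear equations, arXiv:2007.05716.

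[2] Broyden, C. G.; Dennis, J. E. Jr; Moré, J. J. (1973). On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* **12**, pp 223-245.

[3] Citro, V.; Palitta, D. (2026). Residual recombination methods as Anderson-like acceleration: an algebraic interpretation of BoostConv, arXiv:2603.20749.

[4] Ferreira-Mendonça, L.; Pérez, R.; Lopes, V. L. R. (2003). Inverse q-columns updating methods for solving nonlinear systems of equations, *J. Comput. Appl. Math.* **158**, pp 317-337.

[5] Gragg, W. B.; Stewart, G. W. (1976). A stable variant of the secant method for solving nonlinear equations, *SIAM J. Numer. Anal.* **13**.

[6] Lopes, V. L. R.; Ferreira-Mendonça, L.; Pérez, R. (2002). *An Inverse Two-Columns Updating Method for solving large-scale nonlinear systems of equations*, Research Report 1/2002, IMECC-UNICAMP, Campinas, Brazil.

[7] Lopes, V. L. R.; Martínez, J. M. (1995). Convergence properties of the inverse column-updating method, *Optimization Methods and Software* **6**, pp 127-144.

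[8] Martínez, J. M.; Zambaldi, M. C. (1992). An inverse column-updating method for solving large-scale nonlinear systems of equations, *Optimization Methods and Software* **1**, pp 129-140.

[9] Ortega, J. M.; Rheinboldt, W. C. (1970). *Iterative solution of nonlinear equations in several variables*, Academic Press, New York.

[10] Zambaldi, M. C. (1993). *Novos resultados sobre fórmulas secantes e aplicações*, Doctoral thesis, UNICAMP, Campinas, Brazil.
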